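\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\PP}{\mathcal P}
\newcommand{\SSS}{\mathcal S}
\newcommand{\UU}{\mathcal U}
\newcommand{\inn}{\mathsf I}
\allowdisplaybreaks

\title{\LARGE\bf Minimax-Rate Adaptive Pricing in Stochastic Energy Networks with Price-Taking Storage Users and Strongly Convex Disutilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive pricing coordinates users with private costs by moving each posted price toward the latest locational marginal price. Its convergence theory concerns a fixed problem that is negotiated many times. We analyze the update in real time, where every price is binding, supply is random, and users plan the operation of private storage. We assume price-taking users with linear dynamics, $m$-strongly convex control costs and bounded marginal values of storage, a convex system cost in each period, and bounded data with bounded drift. We give a step size that uses no model of the users or the noise. If prices are updated every $h$ time units, every equilibrium then loses $O(\sqrt h/m)$ welfare per user and unit time, relative to the optimal stochastic dispatch, on any network and with nonsmooth DCOPF costs. If the system cost is $L$-smooth, the same rule loses $O(\min\{1,\sqrt h/m,Lh/m^2\})$. In the worst case over this class, no price posted one period ahead improves on these rates by more than a constant factor, even if the operator knows the entire model. We also bound the loss for users who optimize imperfectly. The proof rests on a dissipation inequality that holds for the optimal response to every admissible price process.
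\end{abstract}

\section{INTRODUCTION}

Batteries and thermal loads allow electricity users to move consumption across time. A system operator would like to use this flexibility to absorb random renewable generation and relieve congestion. It usually knows neither the costs nor the states of these devices, and can only influence them by posting prices. In this paper, we ask how much welfare the operator must give up for lack of this knowledge.

Adaptive pricing gives an attractive answer for static problems. Building on~\cite{mahesh}, Li, Motoki and Zhang~\cite{li24} let the operator move the price toward the marginal system cost of the observed demand. Li, Wei, Motoki, Jiang and Zhang~\cite{source} extended this rule to networks, where the system cost is the nonsmooth value of a DC optimal power flow (DCOPF), and proved convergence to the social optimum. They list uncertainty and time-coupled dynamics as open directions. The multi-period model of~\cite{li24} does not settle these, since it repeatedly negotiates the price profile of one deterministic day.

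In real time there is no such repetition, and the feedback loop has a different structure. A storage owner reacts to the distribution of all future prices, which in turn depends on how all users react. Demand is no longer a function of the current price, so the Lyapunov function of~\cite{source} is unavailable. Moreover, an averaged price lags behind marginal cost in a predictable way, and a forward-looking user will trade on that lag.

Earlier work treats parts of this problem. Dynamic competitive equilibria are efficient when prices are determined together with the demand they apply to~\cite{chomeyn,gast,tsxu}, whereas passing lagged prices to users can cause instability~\cite{rooz}. Forward-looking agents and sticky prices have been combined in linear-quadratic models~\cite{wanghuang}. Online incentive schemes, including schemes with device dynamics, track the solutions of successive instantaneous or receding-horizon problems~\cite{zhou18,zhou20}. Recent work allows random user responses~\cite{cavraro} or learns prices from context~\cite{shang}. Guarantees for nonstationary online optimization are typically stated in terms of pathwise variation~\cite{besbes}, which diverges as a diffusion is sampled more finely. We know of no earlier welfare bound for a model-free price update that allows forward-looking users and is measured against the optimal multistage stochastic policy.

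We prove such a bound. Throughout, users are price takers with linear dynamics, $m$-strongly convex control costs and bounded marginal values of storage. The system cost is convex and separates across periods, and all data are bounded and have bounded drift. Our main contributions are:
\begin{enumerate}
\item We give a self-tuning step size for the update of~\cite{source}. With update interval $h$, every equilibrium loses at most a constant times
\begin{equation}\label{eq:psi}
\psi:=\min\Bigl\{1,\ \frac{\sqrt h}{m},\ \frac{Lh}{m^2}\Bigr\}
\end{equation}
per user and unit time. Here $L$ is the smoothness of the system cost, with $L=\infty$ for linear DCOPF. The rule uses neither $m$ nor $L$, and the noise need not be Markov or stationary.
\item We extend the bound to imperfect users. For black-box controllers with Lipschitz demand curves of bounded drift, the additional social loss is at most the sum of their private losses.
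\item We show that the rate~\eqref{eq:psi} is optimal in the worst case among all prices posted one period ahead. Thus complete knowledge of the users and the noise law improves the worst-case loss by at most a constant factor.
\end{enumerate}

The main new ingredient is Lemma~\ref{lem:diss}, which limits what an optimizing user can extract from the lag, uniformly over price processes. It is a stochastic version of the counterclockwise property of~\cite{angeli}, derived here from optimality. The view of averaging as a conditional gradient step on the dual problem comes from~\cite{bach}. The step size is of AdaGrad type~\cite{duchi}, and such step sizes are known to adapt to smoothness in static problems~\cite{levy}.

\section{Problem Formulation}

\subsection{Planner's Optimization Problem}

There are $n$ users, one at each bus, and $K$ periods $k=0,\dots,K-1$ of length $h\le1$. The horizon is $T=Kh\ge1$. Uncertainty is described by a finite probability space of arbitrary size, with filtration $(\F_k)_{k=0}^K$. All data are adapted and defined for $0\le k\le K$. We write $\E_k=\E[\,\cdot\mid\F_k]$, $\Delta y_k=y_{k+1}-y_k$, and
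\[
\langle y,y'\rangle=h\,\E\sum_{k=0}^{K-1}y_k^Ty'_k,\qquad \|y\|^2=\langle y,y\rangle .
\]
Sums over $k$ end at $K-1$ unless indicated otherwise. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the operator norm of a matrix, or the supremum norm of a function.

We fix $M\ge1$, $m\in(0,1]$ and $L\in[1,\infty]$. The letter $c$ denotes a constant that depends only on $M$ and may change from line to line.

\begin{definition}[Drift]
An adapted process $y$, with vectors or functions as values, has \emph{drift at most $V$} if, for every $j$,
\[
\E_j\sum_{k\ge j}|\E_k\Delta y_k|\le V .
\]
\end{definition}

This is a conditional form of the variation of a quasimartingale, and it counts only predictable change. Smooth daily profiles, jumps of bounded size and rate, and discretized diffusions with bounded coefficients all have drift $O(T)$. The path length of such a diffusion, in contrast, can be of order $T/\sqrt h$. From $|\Delta y_k|^2=\Delta|y_k|^2-2y_k^T\Delta y_k$, a vector process bounded by $M$ with drift at most $V$ satisfies
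\begin{equation}\label{eq:qv}
\E_j\sum_{k\ge j}|\Delta y_k|^2\le M^2+2MV .
\end{equation}

\begin{ass}[System cost]\label{ass:sys}
The cost rate of serving the demand $x\in\mathbb R^n$ in period $k$ is
\begin{equation}\label{eq:J}
J_k(x)=\max_{q\in\PP}\{q^Tx-\Pi_k(q)\},
\end{equation}
where $\PP\subset[-M,M]^n$ is nonempty, compact and convex. The function $\Pi_k$ is continuous on $\PP$, and $\Pi_k(q)-|q|^2/(2L)$ is convex. Also $|\Pi_k|\le Mn$, and $\Pi$ has drift at most $MnT$.
\end{ass}

The maximizers in~\eqref{eq:J} form the set $\partial J_k(x)$ of locational marginal prices (LMPs). If $L<\infty$, then $\nabla J_k$ is $L$-Lipschitz. The case $L=\infty$ imposes no smoothness. We write $\PP_i$ for the projection of $\PP$ on coordinate $i$.

\begin{rem}[DCOPF]
Let $d_k$ be the inflexible net load, $\bar\xi_k$ the available generation, $c^g$ the generation costs, $\mathcal Y$ the polytope of injections allowed by the network, and $\Lambda$ the penalty for shedding or spilling energy. Then
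\[
J_k(x)=\min_{0\le\xi\le\bar\xi_k,\ y\in\mathcal Y}\ \xi^Tc^g+\Lambda|x+d_k+y-\xi|_1 .
\]
By linear programming duality this has the form~\eqref{eq:J}, with $\PP=[-\Lambda,\Lambda]^n$ and
\[
\Pi_k(q)=\sum_i\bar\xi_{i,k}(q_i-c^g_i)^++\max_{y\in\mathcal Y}(-q^Ty)-q^Td_k .
\]
So Assumption~\ref{ass:sys} holds with $L=\infty$ whenever the quantities at each bus are bounded and each $d_i$ and $\bar\xi_i$ has drift $O(T)$. The constant $M$ does not depend on the topology.
\end{rem}

User $i$ has information $\G^i_k\subset\F_k$, which forms a filtration. Information is \emph{public} if $\G^i=\F$ for all $i$. We omit $i$ when discussing a single user. The user has a state $s_k\in\SSS$ and a control $u_k\in\UU$, with
\begin{equation}\label{eq:dyn}
\begin{aligned}
s_{k+1}&=s_k+h(As_k+Bu_k+w_k),\\
x_k&=Du_k,\qquad s_0=s^{\rm in}\in\SSS .
\end{aligned}
\end{equation}
Here $x_k\in\mathbb R$ is its demand, and its disutility rate is $f_k(s_k,u_k)$. Both $w$ and $f$ are $\G$-adapted. A \emph{plan} is a $\G$-adapted control in $\UU$ that keeps $s_0,\dots,s_K$ in $\SSS$. A user without storage has a state of dimension zero.

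\begin{ass}[User costs]\label{ass:user}
For each user:
\begin{itemize}
\item $\SSS$ and $\UU$ are compact convex subsets of the ball of radius $M$ about the origin, and $\SSS$ contains a ball of radius $1/M$. Also $|A|,|B|,|w_k|,|f_k|\le M$ and $|D|\le1$.
\item $f_k$ is continuous, and $f_k(s,u)-\frac m2|u|^2$ is jointly convex.
\item $f$ and $w$ have drift at most $MT$. If $\beta_k$ is the Lipschitz constant of $u\mapsto\Delta f_k(s,u)$, uniformly in $s$, then $\E_j\sum_{k\ge j}\beta_k^2\le MT$ for every $j$.
\end{itemize}
\end{ass}

The planner's \emph{social welfare problem} is to minimize
\begin{equation}\label{eq:plan}
C(u):=h\,\E\sum_k\Bigl[\sum_if_{i,k}(s_{i,k},u_{i,k})+J_k(x_k)\Bigr]
\end{equation}
over all profiles of plans. We denote the minimum by $C^\star$. Under public information, this is the cost of a planner who knows every model, controls every device, and reacts to each shock in the period in which it occurs.

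\subsection{User's Optimization Problem}

A user takes its $\G$-adapted price process $p$ as given and evaluates a plan by
\begin{equation}\label{eq:user}
U(u;p):=h\,\E\sum_k\bigl[f_k(s_k,u_k)+p_kx_k\bigr].
\end{equation}
Our last assumption says that the user would not pay more than $M$ per unit to have its state altered.

\begin{ass}[Bounded marginal value of storage]\label{ass:repair}
Let $p$ be any $\G$-adapted price in $\PP_i$. Let $(s',u')$ be any $\G$-adapted process in $\SSS\times\UU$, with residuals $z_0=s'_0-s^{\rm in}$ and
\[
z_{k+1}=\Delta s'_k-h(As'_k+Bu'_k+w_k).
\]
Then there is a plan whose cost~\eqref{eq:user} exceeds that of $(s',u')$ by at most $M\,\E\sum_{k=0}^K|z_k|$.
\end{ass}

The next lemma verifies this for stable thermal systems with comfort penalties, and for batteries with hard energy and power limits.

\begin{lem}[Standard devices]\label{lem:dev}
Let $\Lambda=\max_{q\in\PP_i}|q|$. Assumption~\ref{ass:repair} holds in each of the following cases.
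\begin{enumerate}
\item[(a)] $\SSS$ is invariant under all controls, $|I+hA|\le1-ah$ for some $a>0$, $f_k$ is $G$-Lipschitz in $s$, and $M\ge G/a$.
\item[(b)] $\SSS$ and $\UU$ are intervals, $B=D=1$ and $-1\le A\le0$. From every state some control always keeps the next state in $\SSS$. The function $f_k$ depends only on $u$ and is $G$-Lipschitz, and $M\ge G+\Lambda$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $r_k=|s_k-s'_k|$, so that $r_0=|z_0|$. In case (a), take $u=u'$. Then $r_{k+1}\le(1-ah)r_k+|z_{k+1}|$, and summing gives $ah\sum_kr_k\le\sum_{k=0}^K|z_k|$.

In case (b), let $t=s_k+h(As_k+u'_k+w_k)$, and let $s_{k+1}$ be the projection of $t$ on $\SSS$. The states reachable from $s_k$ form an interval that contains $t$ and meets $\SSS$. Hence some $u_k\in\UU$ reaches $s_{k+1}$. Since $s'_{k+1}\in\SSS$,
\[
h|u_k-u'_k|+r_{k+1}=|t-s'_{k+1}|\le r_k+|z_{k+1}|.
\]
Summing gives $h\sum_k|u_k-u'_k|\le\sum_{k=0}^K|z_k|$. In both cases the plan is adapted, and the Lipschitz bound gives the claim.
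\end{proof}

By Assumptions~\ref{ass:user} and~\ref{ass:repair}, the plans form a nonempty compact convex set on which $U$ is $m$-strongly convex. There is therefore a unique optimal plan $\hat u$, and it is continuous in $p$. The \emph{private loss} of a plan $u_i$ is
\begin{equation}\label{eq:eps}
\epsilon_i:=U_i(u_i;p_i)-U_i(\hat u_i;p_i)\ge\tfrac m2\|u_i-\hat u_i\|^2 .
\end{equation}

Computing $\hat u$ requires correct beliefs about future prices. We also treat users who simply run a controller.

\begin{definition}[Feedback user]\label{def:fb}
User $i$ is a \emph{feedback user} if $x_k=\pi_k(p_k)$ for $\F$-adapted, $(1/m)$-Lipschitz functions $\pi_k:\PP_i\to[-M,M]$ whose primitives $\Psi_k(q)=\int_{\min\PP_i}^q\pi_k$ have drift at most $MT/m$.
\end{definition}

For example, a controller may keep a bounded estimate $y_k$ of its marginal value of energy, with drift $O(T)$, and consume $(y_k-p_k)/m$ clipped to its power limits. Taylor's formula gives
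\[
|\E_k\Delta\Psi_k|\le2M|\E_k\Delta y_k|+\E_k|\Delta y_k|^2/m .
\]
By~\eqref{eq:qv}, this is a feedback user after enlarging $M$. The estimate need not be accurate.

\section{Adaptive Price Update under Uncertainty}

The operator starts from a fixed $p_0\in\PP$. Before period $k$ it announces the price $p_k$ and a step size $\alpha_k$. After the period it observes the demand, computes any LMP vector $\lambda_k\in\partial J_k(x_k)$, and sets
\begin{equation}\label{eq:rule}
\begin{aligned}
p_{k+1}&=p_k+\alpha_k(\lambda_k-p_k),\\
\alpha_k&=\Bigl(1+\frac1{nN}\sum_{j<k}|\lambda_j-p_j|^2\Bigr)^{-1/2}.
\end{aligned}
\end{equation}
We take $N=T$, except in Theorem~\ref{thm:main}(b), where $N=1$. The first line is the discrete form of the update in~\cite{source}. The step size shrinks as disagreement between prices and LMPs accumulates. Note that $p_{k+1}$ lies in $\PP$ and is $\F_k$-measurable.

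\begin{definition}[Outcome and equilibrium]
An \emph{outcome} consists of plans $u$, adapted LMPs $\lambda_k\in\partial J_k(x_k)$, and the prices~\eqref{eq:rule}, such that $p_{i,k}$ and $\alpha_k$ are $\G^i_k$-measurable. It is an \emph{equilibrium} if $\epsilon_i=0$ for all $i$.
\end{definition}

\begin{thm}[Existence of an equilibrium]\label{thm:exist}
Under Assumptions~\ref{ass:sys}--\ref{ass:repair} and public information, an equilibrium exists.
\end{thm}

\begin{proof}
The adapted $\PP$-valued processes $\lambda$ form a compact convex set of finite dimension. The maps from $\lambda$ to $p$ by~\eqref{eq:rule}, and from $p$ to the optimal demand $\hat x$, are continuous. Assign to $\lambda$ the set of adapted $\lambda'$ with $\lambda'_k\in\partial J_k(\hat x_k)$ for all $k$. This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point, which is an equilibrium.
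\end{proof}

We do not claim uniqueness. The bounds below apply to every equilibrium, with public or private information.

\section{Stochastic Welfare Analysis}

We call the model \emph{stationary} if there is no randomness and $f_{i,k}$, $w_{i,k}$ and $\Pi_k$ do not depend on $k$. Users still have storage and plan ahead in this case. We state the main result first, and then establish the lemmas that lead to it.

\begin{thm}[Welfare loss of adaptive pricing]\label{thm:main}
Let Assumptions~\ref{ass:sys}--\ref{ass:repair} hold. There is a constant $c$, depending only on $M$, with the following properties.
\begin{enumerate}
\item[(a)] With $N=T$, every equilibrium satisfies
\[
C(u)-C^\star\le c\,nT\min\Bigl\{1,\frac{\sqrt h}m,\frac{Lh}{m^2}\Bigr\}=c\,nT\psi .
\]
More generally, every outcome satisfies
\begin{equation}\label{eq:robust}
C(u)-C^\star\le c\,nT\psi+\epsilon+c\sqrt{nT\epsilon'/m},
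\end{equation}
where $\epsilon=\sum_i\epsilon_i$, and $\epsilon'$ is the same sum restricted to users who are not feedback users.
\item[(b)] In a stationary model with $N=1$, every equilibrium satisfies
\[
C(u)-C^\star\le c\,n\min\Bigl\{\frac{\sqrt{hT}}m,\frac{Lh}{m^2}\Bigr\}.
\]
\end{enumerate}
\end{thm}

Part (b) is the counterpart of the convergence theorem of~\cite{source} for time-coupled users. Since $C$ is $m$-strongly convex, the time average of the squared distance to the planner's controls tends to zero as $T\to\infty$. This holds for each fixed $h\le1$, so the devices may evolve on the same timescale as the price updates.

We begin by splitting the loss into three terms.

\begin{lem}[Decomposition of the loss]\label{lem:split}
Every outcome satisfies
\begin{equation}\label{eq:split}
\begin{aligned}
C(u)-C^\star\le{}&\epsilon+\langle\lambda-p,x\rangle\\
&+h\,\E\sum_k[\Pi_k(p_k)-\Pi_k(\lambda_k)].
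\end{aligned}
\end{equation}
\end{lem}

\begin{proof}
By~\eqref{eq:J}, $J_k(x')\ge p_k^Tx'-\Pi_k(p_k)$ for every $x'$. Hence
\[
C^\star\ge\sum_iU_i(\hat u_i;p_i)-h\,\E\sum_k\Pi_k(p_k).
\]
Also $J_k(x_k)=\lambda_k^Tx_k-\Pi_k(\lambda_k)$, so
\[
C(u)=\sum_iU_i(u_i;p_i)+\langle\lambda-p,x\rangle-h\,\E\sum_k\Pi_k(\lambda_k).
\]
Subtracting proves the claim.
\end{proof}

The term $\langle\lambda-p,x\rangle$ is the expected deficit of an operator who buys at the LMP and sells at the posted price. By~\eqref{eq:rule}, it is a weighted sum of the products $x_k^T\Delta p_k$. It is large if users consume just before prices rise, which is what storage owners try to do.

To control this term, we first show that the shadow value of storage has small quadratic variation, however the price behaves. The interior-ball argument below follows the one used for reflected processes in~\cite{tanaka}.

\begin{lem}[Regularity of shadow values]\label{lem:mu}
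Let $p$ be any $\G$-adapted price in $\PP_i$, and let $(s,u)$ be the optimal plan. There is a $\G$-adapted process $(\mu_k)_{k=0}^K$ with $|\mu_k|\le M$ and the following properties. Put
\[
\bar\mu_k=\E[\mu_{k+1}\mid\G_k],\quad \delta_k=\bar\mu_k-\mu_k,\quad \zeta_k=\mu_{k+1}-\bar\mu_k .
\]
For each $k<K$, the point $(s_k,u_k)$ minimizes
\begin{equation}\label{eq:stage}
\begin{aligned}
\Phi_k(s,u):={}&f_k(s,u)+p_kDu\\
&+\bar\mu_k^T(As+Bu)+h^{-1}\delta_k^Ts
\end{aligned}
\end{equation}
over $\SSS\times\UU$. Moreover, for every $j$,
\begin{equation}\label{eq:zeta}
\E\Bigl[\sum_{k\ge j}|\zeta_k|^2\Bigm|\G_j\Bigr]\le cT .
\end{equation}
\end{lem}

\begin{proof}
For $(s',u')$ and $z$ as in Assumption~\ref{ass:repair}, and $\G$-adapted $\mu$ with $|\mu_k|\le M$, define
\[
\mathcal L=h\,\E\sum_k[f_k(s'_k,u'_k)+p_kDu'_k]-\E\sum_{k=0}^K\mu_k^Tz_k .
\]
Maximizing over $\mu$ produces the penalty $M\,\E\sum_{k=0}^K|z_k|$. By Assumption~\ref{ass:repair}, $\min\max\mathcal L$ therefore equals $U(u;p)$.

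Both domains are compact and convex, and $\mathcal L$ is continuous, convex in $(s',u')$ and affine in $\mu$. The minimax theorem gives a $\mu$ for which $\min_{s',u'}\mathcal L=U(u;p)$. The optimal plan has $z=0$, so it attains this minimum. The minimization separates over periods $k$ and atoms of $\G_k$, and the terms that involve $(s'_k,u'_k)$ are $h\Phi_k(s'_k,u'_k)$. This proves the first claim.

Let $s^\circ$ be the center of a ball of radius $1/M$ in $\SSS$. If $\delta_k\ne0$, compare $(s_k,u_k)$ with $(s^\circ-\delta_k/(M|\delta_k|),u_k)$ in~\eqref{eq:stage}. All terms of $\Phi_k$ except the last are bounded by $c$, so
\begin{equation}\label{eq:ball}
|\delta_k|/M\le ch-\delta_k^T(s_k-s^\circ).
\end{equation}
This also holds if $\delta_k=0$. After conditioning on $\G_j$, with $j\le k$, we may replace $\delta_k$ by $\Delta\mu_k$ on the right. Summation by parts gives
\begin{align*}
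-\sum_{k\ge j}\Delta\mu_k^T(s_k-s^\circ)={}&\mu_j^T(s_j-s^\circ)-\mu_K^T(s_K-s^\circ)\\
&+\sum_{k\ge j}\mu_{k+1}^T\Delta s_k ,
\end{align*}
which is at most $cT$ because $|\Delta s_k|\le ch$. Summing~\eqref{eq:ball} thus shows that $\mu$ has drift at most $cT$ with respect to $\G$. Now apply~\eqref{eq:qv} in the filtration $\G$, and use $\E[|\zeta_k|^2\mid\G_k]\le\E[|\Delta\mu_k|^2\mid\G_k]$.
\end{proof}

The next lemma is the core of the analysis. In a deterministic, time-invariant control problem in continuous time, the Hamiltonian $H$ changes only through the price, and $\dot H=x\dot p$. We obtain a discrete stochastic inequality of this kind by testing the decision of period $k+1$ in the problem of period $k$. The user could not implement this comparison, because it uses future information. It is nevertheless valid, since~\eqref{eq:stage} is minimized scenario by scenario.

\begin{lem}[Dissipation inequality]\label{lem:diss}
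Let $p_0,\dots,p_K$ take values in $\PP_i$, with $p_k$ being $\G_k$-measurable for $k<K$. Let $x$ be the optimal demand. For every $j<K$,
\begin{equation}\label{eq:diss}
\E\Bigl[\sum_{k\ge j}\Bigl(x_k\Delta p_k-\frac{|\Delta p_k|^2}m\Bigr)\Bigm|\G_j\Bigr]\le\frac{cT}m .
\end{equation}
In a stationary model, the right-hand side can be replaced by $c$.
\end{lem}

\begin{proof}
Take $\mu$ from Lemma~\ref{lem:mu}, and define
\begin{align*}
v_k&=As_k+Bu_k+w_k=\Delta s_k/h,\\
H_k&=f_k(s_k,u_k)+p_kx_k+\mu_k^Tv_k .
\end{align*}
Then $|H_k|\le c$. Fix $k\le K-2$. Since $\Phi_k-\frac m2|u|^2$ is convex and $(s_k,u_k)$ minimizes $\Phi_k$,
\begin{align*}
\tfrac m2|\Delta u_k|^2\le{}&\Phi_k(s_{k+1},u_{k+1})-\Phi_k(s_k,u_k)\\
={}&f_k(s_{k+1},u_{k+1})-f_k(s_k,u_k)+p_k\Delta x_k\\
&+\bar\mu_k^T(\Delta v_k-\Delta w_k)+\delta_k^Tv_k\\
={}&\Delta H_k-x_{k+1}\Delta p_k-\Delta f_k(s_{k+1},u_{k+1})\\
&-\zeta_k^Tv_{k+1}-\bar\mu_k^T\Delta w_k .
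\end{align*}
Here $\Delta f_k$ is the function $f_{k+1}-f_k$. We now separate the quantities known in period $k$. With $v'_k=As_{k+1}+Bu_k+w_k$,
\begin{align*}
v_{k+1}&=v'_k+B\Delta u_k+\Delta w_k,\\
x_{k+1}&=x_k+D\Delta u_k,\\
\Delta f_k(s_{k+1},u_{k+1})&\ge\Delta f_k(s_{k+1},u_k)-\beta_k|\Delta u_k| .
\end{align*}
The terms containing $\Delta u_k$ contribute at most
\begin{align*}
&(|\Delta p_k|+\beta_k+M|\zeta_k|)\,|\Delta u_k|-\tfrac m2|\Delta u_k|^2\\
&\qquad\le\tfrac1m|\Delta p_k|^2+\tfrac1m(\beta_k+M|\zeta_k|)^2 .
\end{align*}
We arrive at the pathwise inequality
\begin{equation}\label{eq:path}
\begin{aligned}
x_k\Delta p_k-\tfrac1m|\Delta p_k|^2\le{}&\Delta H_k-\zeta_k^Tv'_k\\
&-\Delta f_k(s_{k+1},u_k)-\bar\mu_k^T\Delta w_k\\
&+|\zeta_k||\Delta w_k|\\
&+\tfrac1m(\beta_k+M|\zeta_k|)^2 .
\end{aligned}
\end{equation}
Sum over $j\le k\le K-2$ and condition on $\G_j$. The terms $\Delta H_k$ telescope to at most $c$.

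By~\eqref{eq:dyn}, $s_{k+1}$ is $\G_k$-measurable, and so are $u_k$, $v'_k$ and $\bar\mu_k$. Hence $\zeta_k^Tv'_k$ has conditional mean zero. Conditioning first on $\F_k$, the second line of~\eqref{eq:path} contributes at most $|\E_k\Delta f_k|+M|\E_k\Delta w_k|$. Its total is at most $cT$ by Assumption~\ref{ass:user}.

The last two lines total at most $cT/m$. This follows from~\eqref{eq:zeta}, from~\eqref{eq:qv} applied to $w$, and from the assumption on $\beta$. Finally, the term $k=K-1$ of~\eqref{eq:diss} is at most $2M^2$.

In a stationary model, $\zeta_k$, $\Delta f_k$, $\beta_k$ and $\Delta w_k$ vanish. Only $\Delta H_k$ remains on the right of~\eqref{eq:path}.
\end{proof}

For the supply side and for feedback users, it is enough that each price is fixed before the next shock arrives.

\begin{lem}[Supply side and feedback users]\label{lem:supply}
In every outcome and for every $j<K$,
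\begin{equation}\label{eq:supply}
\E_j\sum_{k\ge j}[\Pi_k(p_k)-\Pi_k(p_{k+1})]\le3MnT .
\end{equation}
In a stationary model the bound is $2Mn$. Moreover, the actual demand of a feedback user satisfies~\eqref{eq:diss} with $\F_j$ in place of $\G_j$.
\end{lem}

\begin{proof}
The sum in~\eqref{eq:supply} equals
\[
\Pi_j(p_j)-\Pi_K(p_K)+\sum_{k\ge j}\Delta\Pi_k(p_{k+1}).
\]
Since $p_{k+1}$ is $\F_k$-measurable, $\E_k[\Delta\Pi_k(p_{k+1})]\le|\E_k\Delta\Pi_k|$. Assumption~\ref{ass:sys} gives both bounds. For a feedback user, the Lipschitz property gives
\[
x_k\Delta p_k\le\Psi_k(p_{k+1})-\Psi_k(p_k)+\tfrac1{2m}|\Delta p_k|^2 .
\]
The same telescoping argument applies to $-\Psi$, which is bounded by $2M^2$ and has drift at most $MT/m$.
\end{proof}

It remains to combine these estimates with the step sizes.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We treat both parts together. In either case, the bounds in~\eqref{eq:diss} and~\eqref{eq:supply} are at most $cN/m$ and $cnN$, respectively. Define
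\[
\tau_k=\frac h{\alpha_k},\quad R=\|\lambda-p\|^2,\quad S=h\,\E\sum_k\alpha_k|\lambda_k-p_k|^2 .
\]
Then $h(\lambda_k-p_k)=\tau_k\Delta p_k$ and $R\le4M^2nT$.

\emph{Step sizes.} Let $a_k=|\lambda_k-p_k|^2/(nN)\le4M^2$ and $\Gamma_k=\alpha_k^{-2}$. Then $\Gamma_{k+1}=\Gamma_k+a_k\le5M^2\Gamma_k$, so
\[
a_k/\sqrt{\Gamma_k}\le4M\bigl(\sqrt{\Gamma_{k+1}}-\sqrt{\Gamma_k}\bigr).
\]
Summing this inequality, and applying Jensen's inequality to $\tau_K=h\sqrt{\Gamma_K}$, gives
\begin{equation}\label{eq:steps}
S\le4MnN\,\E\tau_K,\qquad \E\tau_K\le h+\sqrt{\frac{hR}{nN}} .
\end{equation}

\emph{Random weights.} The process $\tau$ is nondecreasing and adapted to $\F$ and to every $\G^i$. Let $\mathcal H$ be one of these filtrations. Suppose that $\E[\sum_{k\ge j}Z_k\mid\mathcal H_j]\le V$ for all $j<K$, where $V\ge0$. With $\tau_{-1}=0$,
\begin{equation}\label{eq:weights}
\E\sum_k\tau_kZ_k=\E\sum_{j<K}(\tau_j-\tau_{j-1})\sum_{k\ge j}Z_k\le V\,\E\tau_K .
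\end{equation}

\emph{Demand side.} In part (a), let $\tilde x_i=x_i$ for feedback users and $\tilde x_i=\hat x_i$ for all others. In part (b), let $\tilde x=\hat x=x$, so that $\epsilon=\epsilon'=0$. Apply~\eqref{eq:weights} to each user, using Lemma~\ref{lem:diss} or Lemma~\ref{lem:supply}. Since $\E\sum_k\tau_k|\Delta p_k|^2=S$,
\begin{equation}\label{eq:deficit}
\langle\lambda-p,\tilde x\rangle=\E\sum_k\tau_k\tilde x_k^T\Delta p_k\le\frac{cnN}m\E\tau_K+\frac Sm .
\end{equation}
By~\eqref{eq:eps} and $|D|\le1$, we also have
\[
\langle\lambda-p,x-\tilde x\rangle\le\sqrt{2R\epsilon'/m}\le c\sqrt{nT\epsilon'/m}.
\]

\emph{Supply side.} We have $p_{k+1}=(1-\alpha_k)p_k+\alpha_k\lambda_k$. The convexity of $\Pi_k(q)-|q|^2/(2L)$ therefore gives
\begin{align*}
h[\Pi_k(p_k)-\Pi_k(\lambda_k)]\le{}&\tau_k[\Pi_k(p_k)-\Pi_k(p_{k+1})]\\
&-\frac{h(1-\alpha_k)}{2L}|\lambda_k-p_k|^2 .
\end{align*}
By Lemma~\ref{lem:supply} and~\eqref{eq:weights}, the last term of~\eqref{eq:split} is at most $cnN\,\E\tau_K+(S-R)/(2L)$.

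\emph{Conclusion.} Insert these bounds and~\eqref{eq:steps} into~\eqref{eq:split}. Since $m\le1\le L$,
\begin{equation}\label{eq:master}
\begin{aligned}
C(u)-C^\star\le{}&\frac cm\bigl(nNh+\sqrt{nNhR}\bigr)-\frac R{2L}\\
&+\epsilon+c\sqrt{nT\epsilon'/m}.
\end{aligned}
\end{equation}
We bound the first line in two ways. From $R\le4M^2nT$ and $Nh\le T$, it is at most $cn\sqrt{NTh}/m$. If $L<\infty$, maximizing over $R\ge0$ shows that it is at most $cnNLh/m^2$. Setting $N=1$ proves (b). Setting $N=T$ proves (a), because boundedness of the costs also gives $C(u)-C^\star\le cnT$.
\end{proof}

\begin{rem}[Revenue]
In an equilibrium with $N=T$, \eqref{eq:steps} and~\eqref{eq:deficit} bound the operator's expected deficit by $cnT\sqrt h/m$.
\end{rem}

\begin{rem}[Storage dispatched at the LMP]
Suppose some devices minimize $U_i(\,\cdot\,;\lambda_i)$ instead, as wholesale storage does. The contribution of such a device to~\eqref{eq:split} is
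\[
U_i(u_i;\lambda_i)-U_i(\hat u_i;p_i)\le\langle\lambda_i-p_i,\hat x_i\rangle .
\]
So~\eqref{eq:robust} holds with these devices omitted from $\epsilon$ and $\epsilon'$.
\end{rem}

\begin{rem}[Ties between LMPs]
The equilibrium of Theorem~\ref{thm:exist} may use a particular subgradient at a kink. The operator can avoid this choice by computing $\lambda_k$ from $\Pi_k(q)+h|q|^2/2$, which makes it unique. Both theorems apply to the modified cost, with $M+M^2$ in place of $M$. The modification changes $C$ by at most $M^2nTh/2$. Since $h\le\psi$, part (a) remains true for the original cost.
\end{rem}

\section{Optimality of the Rate}

We now show that a better informed operator cannot improve the rate. A price process is \emph{posted} if $p_0$ is deterministic and $p_k$ is $\F_{k-1}$-measurable for $k\ge1$. It may take any real values and depend in any way on the model. The source of the loss is the one identified by Weitzman~\cite{weitzman}: at a fixed price, a shock to marginal value moves demand by the shock divided by $m$. Here the user's preferences are constant, and the shock is news about future prices.

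\begin{thm}[Lower bound for posted prices]\label{thm:lower}
Let $h\le1/8$, $T=Kh\ge1$, $m\in(0,1]$, $L\in[1,\infty]$ and $n\ge1$. There is a model with public information that satisfies Assumptions~\ref{ass:sys}--\ref{ass:repair} with $M=14$, in which the optimal response $u$ to every posted price process has
\[
C(u)-C^\star\ge2^{-24}\,nT\psi .
\]
\end{thm}

\begin{proof}
We construct one bus. For general $n$, take isolated copies driven by the same noise, so that the losses add.

\emph{The user.} Let $\SSS=\UU=[-2,2]$, $s_0=0$, $x=u$, and
\[
s_{k+1}=(1-h)s_k+hu_k,\qquad f(s,u)=\tfrac12s^2+\tfrac m2u^2 .
\]
Assumption~\ref{ass:user} is immediate, and Lemma~\ref{lem:dev}(a) applies with $a=1$ and $G=2$. The gradient of $u\mapsto\frac12\|s\|^2$ with respect to $\langle\cdot,\cdot\rangle$ is
\[
g_k=h\,\E_k\sum_{j=k+1}^{K-1}(1-h)^{j-k-1}s_j .
\]
Thus $g_{K-1}=0$ and, for $k\le K-2$,
\begin{equation}\label{eq:g}
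g_k=hs_{k+1}+(1-h)\E_kg_{k+1}.
\end{equation}
The optimal response to $p$ satisfies
\begin{equation}\label{eq:foc}
mu_k+g_k+p_k=0\quad\text{whenever }|u_k|<2 .
\end{equation}

\emph{The system cost.} Let $\F_k$ be generated by independent fair signs $\sigma_1,\dots,\sigma_k$. Put $\theta_k=\pi/2+\sqrt h\sum_{j\le k}\sigma_j$ and $u^\star_k=\cos\theta_k$. Let $s^\star$ and $g^\star$ be the associated processes, both bounded by $1$. Define
\[
\lambda^\star_k=-mu^\star_k-g^\star_k,\qquad d_k=\lambda^\star_k/L-u^\star_k,
\]
with $d_K=d_{K-1}$. Take $\PP=[-3,3]$ and $\Pi_k(q)=q^2/(2L)-qd_k$. For $L=\infty$ this gives the imbalance cost $J_k(x)=3|x+d_k|$.

We have $|\lambda_k^\star|\le2$ and $|d_k|\le3$, so $|\Pi_k|\le14$. Also $\E_ku^\star_{k+1}=\rho u^\star_k$, where $\rho=\cos\sqrt h\ge1-h/2$, and~\eqref{eq:g} gives $|\E_k\Delta g^\star_k|\le2h$. Hence $|\E_k\Delta\Pi_k|\le9h$, and Assumption~\ref{ass:sys} holds.

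\emph{A lower bound on the loss.} Write $e=u-u^\star$, $\tilde s=s-s^\star$ and $\tilde g=g-g^\star$. Substituting $q=\lambda_k^\star+t$ with $|t|\le1$ in~\eqref{eq:J} gives
\begin{align*}
J_k(u_k)-J_k(u_k^\star)-\lambda^\star_ke_k&\ge\max_{|t|\le1}\Bigl(te_k-\frac{t^2}{2L}\Bigr)\\
&\ge\phi(e_k),
\end{align*}
where $\phi(e)=\frac12\min\{|e|,Le^2\}$. The linear terms of $C(u)-C(u^\star)$ cancel by the definition of $\lambda^\star$. Therefore
\[
C(u)-C^\star\ge\tfrac12\|\tilde s\|^2+h\,\E\sum_k\phi(e_k).
\]
For an $\F_k$-measurable $y_k$, let $\inn y_k$ be half the difference between its values at $\sigma_k=1$ and $\sigma_k=-1$. Then $(\inn y_k)^2$ is its conditional variance given $\F_{k-1}$. By~\eqref{eq:g} and convexity,
\[
\tilde g_k^2\le h\tilde s_{k+1}^2+\E_k\tilde g_{k+1}^2-(\inn\tilde g_{k+1})^2 .
\]
Summing gives $\E\sum_{k\ge1}(\inn\tilde g_k)^2\le\|\tilde s\|^2$. Hence
\begin{equation}\label{eq:low}
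\begin{aligned}
C(u)-C^\star&\ge h\,\E\sum_{k\ge1}Y_k,\\
Y_k&:=\frac{(\inn\tilde g_k)^2}{2h}+\E_{k-1}\phi(e_k).
\end{aligned}
\end{equation}

\emph{The efficient price is unpredictable.} Fix $1\le k\le K/2$. Expand $s_j^\star$ in the definition of $g^\star_k$, and use $\E_ku^\star_l=\rho^{l-k}u_k^\star$ for $l\ge k$. Since $\rho\ge1-h$, we get $\inn g_k^\star=\gamma_k\,\inn u_k^\star$ with
\[
\gamma_k\ge h^2\sum_{r=1}^{K-1-k}r(1-h)^{2(r-1)}\ge\frac1{64}.
\]
For the last step, the sum includes all $r\le\lceil1/(4h)\rceil$, and $(1-h)^{2(r-1)}\ge\frac12$ for these $r$.

Next, $|\inn u_k^\star|=|\sin\theta_{k-1}|\sin\sqrt h$, and
\[
\E\sin^2\theta_{k-1}=\tfrac12\bigl(1+\cos^{k-1}(2\sqrt h)\bigr)\ge\tfrac12 .
\]
So the event $\mathcal A_k=\{|\sin\theta_{k-1}|\ge\frac12\}$ has probability at least $\frac13$. With $\kappa=2^{-9}$, on this event
\[
|\inn\lambda_k^\star|=(m+\gamma_k)|\inn u^\star_k|\ge2\kappa\sqrt h .
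\]

\emph{Each such period incurs a loss.} On $\mathcal A_k$ we distinguish three cases.
\begin{enumerate}
\item If $|\inn\tilde g_k|\ge\kappa\sqrt h$, then $Y_k\ge\kappa^2/2$.
\item If $|u_k|=2$ for one value of $\sigma_k$, then $|e_k|\ge1$ for that value, and $Y_k\ge1/4$.
\item Otherwise, \eqref{eq:foc} gives $me_k=\lambda_k^\star-p_k-\tilde g_k$ for both values of $\sigma_k$. A posted price has $\inn p_k=0$, so $|\inn e_k|\ge\kappa\sqrt h/m$. For one value of $\sigma_k$ we then have $|e_k|\ge\kappa\sqrt h/m$, and $Y_k\ge\frac12\phi(\kappa\sqrt h/m)$.
\end{enumerate}
In every case $Y_k\ge\kappa^2\psi/4$. There are at least $K/4$ indices with $1\le k\le K/2$. By~\eqref{eq:low}, the loss is at least $\kappa^2T\psi/48\ge2^{-24}T\psi$.
\end{proof}

Fix $M\ge14$ and let $h\le1/8$. Theorems~\ref{thm:exist}--\ref{thm:lower} together show that, over the public-information models satisfying our assumptions, the best worst-case loss of posted prices is $\Theta(nT\psi)$. The single rule~\eqref{eq:rule} attains it for all $m$ and $L$.

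\section{Conclusions and Outlook}

We have shown that averaging LMPs in real time coordinates forward-looking, price-taking users under uncertainty. For strongly convex control costs, bounded marginal values of storage and data of bounded drift, its loss has the same worst-case order as that of the best prices posted with full knowledge of the model. The result also quantifies the cost of nonsmoothness. For fixed $m$, the optimal loss is of order $h$ with a system cost of fixed smoothness, and of order $\sqrt h$ with kinks such as those of DCOPF.

Several questions remain open. First, our optimality statement is worst-case and up to constants, which we have not optimized. Second, generator ramping and nonconvex AC constraints fall outside Assumption~\ref{ass:sys}. Third, \eqref{eq:robust} bounds the effect of the users' forecasting errors, but does not say how quickly users can learn to reduce them. Finally, the proof uses price taking in an essential way. Strategic storage causes losses even without a lag~\cite{jiang}, and nonlinear price impact followed by averaging is known to admit manipulation~\cite{gatheral,lee}. It would be valuable to find an update with a comparable guarantee for users who anticipate their effect on prices.

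\begin{thebibliography}{99}
\bibitem{mahesh} C. Maheshwari, K. Kulkarni, M. Wu, and S. Sastry, ``Inducing social optimality in games via adaptive incentive design,'' in \emph{Proc. IEEE CDC}, 2022.
\bibitem{li24} J. Li, M. Motoki, and B. Zhang, ``Socially optimal energy usage via adaptive pricing,'' \emph{Electric Power Systems Research}, 2024; arXiv:2310.13254.
\bibitem{source} J. Li, J. Wei, M. Motoki, Y. Jiang, and B. Zhang, ``Adaptive pricing for optimal coordination in networked energy systems with nonsmooth cost functions,'' arXiv:2504.00641, 2025.
\bibitem{chomeyn} I.-K. Cho and S. Meyn, ``Efficiency and marginal cost pricing in dynamic competitive markets with friction,'' \emph{Theoretical Economics}, 2010.
\bibitem{gast} N. Gast, J.-Y. Le Boudec, A. Prouti\`ere, and D.-C. Tomozei, ``Impact of storage on the efficiency and prices in real-time electricity markets,'' in \emph{Proc. ACM e-Energy}, 2013.
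\bibitem{tsxu} J. N. Tsitsiklis and Y. Xu, ``Pricing of fluctuations in electricity markets,'' arXiv:1207.2848, 2012.
\bibitem{rooz} M. Roozbehani, M. A. Dahleh, and S. K. Mitter, ``Volatility of power grids under real-time pricing,'' \emph{IEEE Trans. Power Systems}, 2012.
\bibitem{wanghuang} B. Wang and M. Huang, ``Mean field production output control with sticky prices: Nash and social solutions,'' \emph{Automatica}, 2019.
\bibitem{zhou18} X. Zhou, E. Dall'Anese, L. Chen, and A. Simonetto, ``An incentive-based online optimization framework for distribution grids,'' arXiv:1705.01482, 2017.
\bibitem{zhou20} X. Zhou, E. Dall'Anese, and L. Chen, ``Online stochastic optimization of networked distributed energy resources,'' arXiv:1711.09953, 2017.
\bibitem{cavraro} G. Cavraro, A. Bernstein, and E. Dall'Anese, ``Demand response under stochastic, price-dependent user behavior,'' arXiv:2603.15983, 2026.
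\bibitem{shang} J. Shang, M. Mehrabi, X. Zhou, M. Saleh, A. Bernstein, and S. Wager, ``Learning to price electricity for optimal demand response,'' arXiv:2610.00755, 2026.
\bibitem{besbes} O. Besbes, Y. Gur, and A. Zeevi, ``Non-stationary stochastic optimization,'' \emph{Operations Research}, 2015.
\bibitem{angeli} D. Angeli, ``Systems with counterclockwise input-output dynamics,'' \emph{IEEE Trans. Automatic Control}, 2006.
\bibitem{bach} F. Bach, ``Duality between subgradient and conditional gradient methods,'' \emph{SIAM J. Optimization}, 2015.
\bibitem{duchi} J. Duchi, E. Hazan, and Y. Singer, ``Adaptive subgradient methods for online learning and stochastic optimization,'' \emph{J. Machine Learning Research}, 2011.
\bibitem{levy} K. Y. Levy, A. Yurtsever, and V. Cevher, ``Online adaptive methods, universality and acceleration,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{tanaka} H. Tanaka, ``Stochastic differential equations with reflecting boundary condition in convex regions,'' \emph{Hiroshima Mathematical Journal}, 1979.
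\bibitem{weitzman} M. L. Weitzman, ``Prices vs. quantities,'' \emph{Review of Economic Studies}, 1974.
\bibitem{jiang} Z. Jiang, X. Nie, and S. Skoulakis, ``The welfare gap of strategic storage: Universal bounds and price non-linearity,'' arXiv:2602.19660, 2026.
\bibitem{gatheral} J. Gatheral, ``No-dynamic-arbitrage and market impact,'' \emph{Quantitative Finance}, 2010.
\bibitem{lee} M. Lee, ``Price manipulation in nonlinear transient impact models: Rigidity before memory and complete positivity after memory,'' arXiv:2609.02447, 2026.
\end{thebibliography}

\end{document}
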